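# A short proof of the semi-continuity criterion for cost functionals in free material design

Claude

*Autonomous unpublished manuscript*

**Summary** Barbarosie and Lopes showed that, in dimension $n\ge2$, the integral of a continuous non-decreasing function of the trace of a symmetric conductivity matrix is lower semi-continuous for H-convergence if and only if the function is convex. We give a short proof which quotes no homogenization theorem. The same argument shows, for continuous functions and $n\ge 2$, that monotonicity is also necessary, and that the only admissible functions of the determinant are the constants.

**Key words** H-convergence, lower semi-continuity, free material design

## 1. Introduction

This note is concerned with the cost

$$\Phi(A)=\int_\Omega\phi(A(x))\,dx \tag{1}$$

of a field $A$ of symmetric matrices on a bounded domain $\Omega\subset\mathbb R^n$. The main result of Barbarosie and Lopes [1, Theorem 4] deals with $\phi(A)=\varphi(\operatorname{tr}A)$, where $\varphi$ is continuous and non-decreasing. For $n\ge2$, it states that $\Phi$ is lower semi-continuous for H-convergence exactly when $\varphi$ is convex. A companion result [1, Theorem 5] excludes non-constant, differentiable, convex functions of the determinant.

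The proofs in [1] are written for $n=2$ and rest on three quoted theorems: the characterization of weak-$*$ lower semi-continuity, the bounds on H-limits by harmonic and arithmetic means, and the general lamination theorem [2]. The last of these is usually derived from the div-curl lemma. A particularly short derivation of this kind is given in [3, Sections 3–4], and an operator-theoretic treatment of isotropic layers in [4].

The proof below is simpler in the following respects:

- it needs no div-curl lemma, no compactness of H-convergence and no compact Sobolev embedding;
- the lamination theorem is replaced by one explicit identity, for laminates whose limit is always a multiple of $I$;
- all the necessary conditions, for the trace and for the determinant, come from a single three-point inequality, in every dimension $n\ge2$ at once.

All that is needed about H-convergence is proved from the definition, in the two lemmas of Section 6.

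The techniques are classical. The use of monotonicity together with the arithmetic mean bound, and the idea of testing with diagonal laminates, come from [1]. Lemma 6 is the known arithmetic mean bound. We prove it by the usual comparison of energies (see [5]), localized as in the standard derivation of the Legendre–Hadamard condition (see [6]). Lemma 7 is a special case of the lamination formula. Its proof is an explicit instance of Tartar's oscillating test functions [7], combined with the stream function, or flux corrector, of periodic homogenization [5]. Our contribution is the reduction of the problem to these two computations and to inequality (3), together with the removal of hypotheses which this allows.

## 2. Setting of the problem

Fix $0<\alpha<\beta$. We write $M$ for the set of symmetric $n\times n$ matrices with $\alpha I\le A\le\beta I$, and $\mathcal M$ for the set of measurable maps $\Omega\to M$. The function $\phi:M\to\mathbb R$ is always continuous. It is called *non-decreasing* if $A\le B$ implies $\phi(A)\le\phi(B)$.

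As in [1], a sequence $A_k\in\mathcal M$ *H-converges* to $A\in\mathcal M$, written $A_k\xrightarrow{H}A$, if for all $f\in H^{-1}(\Omega)$ and $\bar u\in H^1(\Omega)$ the solutions of

$$-\operatorname{div}(A_k\nabla u_k)=f,\qquad u_k-\bar u\in H^1_0(\Omega),$$

converge weakly in $H^1(\Omega)$ to the solution $u$ of the same problem with coefficient $A$. We call $\Phi$ *H-lower semi-continuous* if $A_k\xrightarrow{H}A$ implies $\Phi(A)\le\liminf\Phi(A_k)$. Since the H-topology is metrizable, this is the notion studied in [1].

From functional analysis we use the Lax–Milgram lemma, the Poincaré inequality and two facts about Hilbert spaces [8]: bounded sequences have weakly convergent subsequences, and closed convex sets are weakly closed (Mazur's theorem).

## 3. Basic properties

All our oscillations are built from the sawtooth function

$$\rho_k(\tau)=\operatorname{dist}\big(\tau,\tfrac2k\mathbb Z\big),\qquad \sigma_k=\rho_k'.$$

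It satisfies $0\le\rho_k\le1/k$ and $\sigma_k=\pm1$ almost everywhere. For $\psi\in C_c^\infty(\Omega)$ we have $\int\sigma_k(x_1)\psi=-\int\rho_k(x_1)\partial_1\psi\to0$. By density the limit is zero for all $\psi\in L^1(\Omega)$, and in particular

$$\int_\Omega\sigma_k(x_1)\,dx\to0. \tag{2}$$

We also recall a familiar test for convexity.

**Lemma 1** Let $\varphi$ be continuous on a compact interval. Suppose that, at each interior point $s$, one has $2\varphi(s)\le\varphi(s+h)+\varphi(s-h)$ for all sufficiently small $h$. Then $\varphi$ is convex.

*Proof:* Otherwise $\varphi$ exceeds one of its chords somewhere on the corresponding subinterval. The assumed inequality then fails at the leftmost point where the excess is largest. $\square$

## 4. Semi-continuity of $\Phi$

We begin with the sufficient condition, which is [1, Corollary 3].

**Theorem 2** If $\phi$ is continuous, convex and non-decreasing, then $\Phi$ is H-lower semi-continuous.

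*Proof:* Let $A_k\xrightarrow{H}A$ and $c>\liminf\Phi(A_k)$. Along a subsequence, $\Phi(A_k)\le c$ and $A_k\rightharpoonup A_+$ weakly in $L^2$. The set $\{B\in\mathcal M:\Phi(B)\le c\}$ is convex, and it is closed in $L^2$ by dominated convergence. By Mazur's theorem it contains $A_+$. Lemma 6 gives $A\le A_+$, so $\Phi(A)\le\Phi(A_+)\le c$. $\square$

For the necessary conditions, let $n\ge2$ and $\alpha<\lambda<\beta$, and set

$$D_\pm=\lambda\operatorname{diag}\Big(\frac1{1\pm r},\ 1\pm t,\ 1,\dots,1\Big).$$

Both matrices belong to $M$ when $|r|$ and $|t|$ are small enough, which we assume from now on.

**Proposition 3** If $n\ge2$ and $\Phi$ is H-lower semi-continuous, then

$$2\phi(\lambda I)\le\phi(D_+)+\phi(D_-). \tag{3}$$

*Proof:* Let $A_k=D_\pm$ where $\sigma_k(x_1)=\pm1$. By Lemma 7, $A_k\xrightarrow{H}\lambda I$. By (2), the volume of each phase tends to $|\Omega|/2$, so $\Phi(A_k)\to\frac12|\Omega|\,(\phi(D_+)+\phi(D_-))$. $\square$

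The main theorem follows at once.

**Theorem 4** Let $n\ge2$, let $\varphi:[n\alpha,n\beta]\to\mathbb R$ be continuous, and let $\phi(A)=\varphi(\operatorname{tr}A)$. Then $\Phi$ is H-lower semi-continuous if and only if $\varphi$ is convex and non-decreasing.

*Proof:* The trace is linear and non-decreasing, so Theorem 2 gives the sufficiency.

Conversely, let $s=n\lambda$ be any interior point of $[n\alpha,n\beta]$. With $r=0$, inequality (3) reads

$$2\varphi(s)\le\varphi(s+\lambda t)+\varphi(s-\lambda t),$$

and $\varphi$ is convex by Lemma 1. This completes the proof of [1, Theorem 4], where monotonicity is a hypothesis.

To see that monotonicity is necessary too, take $t=r/(1-r^2)$. Then $D_+$ and $D_-$ both have trace $s+\lambda r^2/(1-r^2)$, so (3) gives $\varphi(s)\le\varphi(s+\delta)$ for all small $\delta>0$. The continuous convex function $\varphi$ thus has non-negative right derivative at every interior point, and is non-decreasing. $\square$

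The same inequality settles the case of the determinant, without the convexity and differentiability assumed in [1, Theorem 5].

**Theorem 5** Let $n\ge2$, let $\varphi:[\alpha^n,\beta^n]\to\mathbb R$ be continuous, and let $\phi(A)=\varphi(\det A)$. Then $\Phi$ is H-lower semi-continuous if and only if $\varphi$ is constant.

*Proof:* Only the necessity needs proof. With $s=\lambda^n$ and $t=r+h$, inequality (3) reads

$$2\varphi(s)\le\varphi\Big(s+\frac{sh}{1+r}\Big)+\varphi\Big(s-\frac{sh}{1-r}\Big).$$

The choice $r=0$ and Lemma 1 show that $\varphi$ is convex. It is therefore locally Lipschitz in the interior of its interval, and differentiable almost everywhere.

Now let $\varphi$ be differentiable at $s$, and fix a small $r\ne0$. The right-hand side has a local minimum at $h=0$, so

$$s\,\varphi'(s)\Big(\frac1{1+r}-\frac1{1-r}\Big)=0.$$

Hence $\varphi'=0$ almost everywhere, and $\varphi$ is constant. $\square$

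## 5. Examples

1. For $n\ge2$ and $p>0$, the cost $\phi(A)=(\operatorname{tr}A)^p$ is H-lower semi-continuous exactly when $p\ge1$.

2. The function $\phi(A)=1/\operatorname{tr}A$ is convex, so its integral is weak-$*$ lower semi-continuous. By Theorem 4, this integral is not H-lower semi-continuous when $n\ge2$.

3. The restriction $n\ge2$, implicit in [1], cannot be dropped. On an interval, H-convergence is weak-$*$ convergence of the reciprocals (see e.g. [4, Proposition 1.4.5]). The increasing, strictly concave function $\varphi(a)=-1/a$ then gives an H-continuous cost.

## 6. Two lemmas on H-convergence

Neither proof in this section uses Section 4. The symbol $O(1/k)$ denotes a quantity bounded almost everywhere by $C/k$, with $C$ independent of $k$.

**Lemma 6** If $A_k\xrightarrow{H}A$ and $A_k\rightharpoonup A_+$ weakly in $L^2$, then $A\le A_+$ almost everywhere.

*Proof:* Let $u$ be Lipschitz with compact support in $\Omega$, and put $f=-\operatorname{div}(A\nabla u)$. Let $u_k\in H^1_0(\Omega)$ solve $-\operatorname{div}(A_k\nabla u_k)=f$, so that $u_k\rightharpoonup u$. Since $A_k$ is symmetric,

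$$0\le\int_\Omega A_k\nabla(u-u_k)\cdot\nabla(u-u_k)=\int_\Omega A_k\nabla u\cdot\nabla u-2\langle f,u\rangle+\langle f,u_k\rangle.$$

As $\langle f,u_k\rangle\to\langle f,u\rangle=\int_\Omega A\nabla u\cdot\nabla u$, we obtain in the limit

$$\int_\Omega(A_+-A)\nabla u\cdot\nabla u\ge0.$$

Apply this to $u(x)=\psi(x)\rho_m(\xi\cdot x)$, where $\psi\in C_c^\infty(\Omega)$ and $\xi\ne0$. Since $\nabla u=\pm\psi\xi+O(1/m)$, letting $m\to\infty$ yields

$$\int_\Omega\psi^2\,(A_+-A)\xi\cdot\xi\ge0.$$

As $\psi$ is arbitrary, $(A_+-A)\xi\cdot\xi\ge0$ almost everywhere. This holds simultaneously for all rational $\xi$, and hence for all $\xi$. $\square$

In the next lemma, $\rho_k$ and $\sigma_k$ are evaluated at $x_1$.

**Lemma 7** Let $n\ge2$, and let $\lambda,r,t$ be as in Section 4. Then

$$A_k=\lambda\operatorname{diag}\Big(\frac1{1+r\sigma_k},\ 1+t\sigma_k,\ 1,\dots,1\Big)\xrightarrow{H}\lambda I.$$

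*Proof:* Fix $f$ and $\bar u$, and let $u_k$ and $u$ be the solutions for $A_k$ and $\lambda I$. Testing both equations with $u_k-u$ gives $\alpha\|\nabla(u_k-u)\|_{L^2}\le\beta\|\nabla u\|_{L^2}$. Thus $u_k-u$ is bounded in $H^1_0(\Omega)$.

Given $v\in C_c^\infty(\Omega)$, define the compactly supported Lipschitz functions

$$v_k=v+r\rho_k\,\partial_1v,\qquad z_k=\rho_k\,\partial_2v,$$

and the field $g_k=(-\partial_2z_k,\ \partial_1z_k,\ 0,\dots,0)$. Then

$$\nabla v_k=\nabla v+r\sigma_k\,\partial_1v\,e_1+O(1/k),\qquad g_k=\sigma_k\,\partial_2v\,e_2+O(1/k),$$

and therefore

$$A_k\nabla v_k=\lambda\nabla v+\lambda t\,g_k+O(1/k). \tag{4}$$

The field $g_k$ is divergence-free and compactly supported, so $\int_\Omega g_k\cdot\nabla u_k=0$. Testing the equation for $u_k$ with $v_k$ and using (4), we get

$$\langle f,v_k\rangle=\int_\Omega\nabla u_k\cdot A_k\nabla v_k=\lambda\int_\Omega\nabla u_k\cdot\nabla v+O(1/k).$$

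The functions $v_k$ are bounded in $H^1_0(\Omega)$ and converge uniformly to $v$, so they converge to $v$ weakly in $H^1_0(\Omega)$. The left-hand side thus tends to $\langle f,v\rangle=\lambda\int_\Omega\nabla u\cdot\nabla v$.

We have shown that $\int_\Omega\nabla(u_k-u)\cdot\nabla v\to0$ for every $v\in C_c^\infty(\Omega)$. Since $u_k-u$ is bounded, it converges weakly to zero in $H^1_0(\Omega)$. $\square$

## Bibliography

1. Barbarosie C, Lopes S. Study of the cost functional for free material design problems. Preprint Pre-2007-003, Centro de Matemática e Aplicações Fundamentais, Universidade de Lisboa, 2007.

2. Tartar L. Estimations of homogenized coefficients. In Cherkaev A and Kohn R, editors, *Topics in the Mathematical Modelling of Composite Materials*. Birkhäuser: Boston, 1997; 9–20.

3. Gustafsson B, Mossino J. A note on H-convergence. arXiv:math/0608286, 2006.

4. Buchinger A, Waurick M. A very short course on the Schur topology. arXiv:2604.01803, 2026.

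5. Jikov VV, Kozlov SM, Oleinik OA. *Homogenization of Differential Operators and Integral Functionals*. Springer: Berlin, 1994.

6. Dacorogna B. *Direct Methods in the Calculus of Variations*, second edition. Springer: New York, 2008.

7. Murat F, Tartar L. H-convergence. In Cherkaev A and Kohn R, editors, *Topics in the Mathematical Modelling of Composite Materials*. Birkhäuser: Boston, 1997; 21–43.

8. Brezis H. *Functional Analysis, Sobolev Spaces and Partial Differential Equations*. Springer: New York, 2011.
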